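# Expected Shortfall Regression with Hölder Quantiles and Analytic Densities: A Second Elbow in the Minimax Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model for the conditional expected shortfall identifies its coefficient without a model for the conditional quantile. The usual root-$n$ theory, however, needs that quantile to be estimated faster than $n^{-1/4}$. We determine how well the coefficient can be estimated without this requirement. Suppose that $p$ covariates have a density bounded above and below on a cube, and that the conditional quantile is Hölder of order $s\le 1$. Suppose also that the response has a bounded conditional second moment and a conditional density that is positive and analytic near the quantile. Up to logarithmic factors, the minimax rate is $n^{-1/2}$ for $p\le 4s$, $n^{-4s/(4s+p)}$ for $4s\le p\le 12s$, and $n^{-7s/(4s+2p)}$ for $p\ge 12s$. The first two rates are those of estimating a constant conditional variance, while the third is slower. The lower bound holds for every contrast, with uniform covariates and conditional densities from a known four-parameter family. A linear estimating equation built from quadruples of nearby observations attains it.

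**Keywords:** Conditional value-at-risk, higher-order bias correction, minimax lower bound, quantile regression.

## 1 Introduction

For a continuous response $Y$ and a level $\tau\in(0,1)$, the expected shortfall (ES) is the mean of $Y$ beyond its $\tau$-th quantile. It is a standard summary of tail risk. Given covariates $X=(1,\tilde X^T)^T\in\mathbb R^{p+1}$, let $q(x)$ be the conditional $\tau$-th quantile. The linear ES regression model is
$$
v(x)=E[Y\mid Y\ge q(x),\,X=x]=x^T\beta. \tag{1}
$$
We study the estimation of $\beta$ from $n$ independent observations when $q$ is an unknown function. Two lines of work bear on this problem.

The first develops estimators for (1). Dimitriadis and Bayer (2019), Barendse (2020) and He et al. (2023) assume a parametric quantile. Olma (2021) and Kallus and Oprescu (2023) allow a nonparametric quantile by using orthogonal scores, whose bias is quadratic in the quantile error. Li, Zhang and He (2026) propose the i-Rock estimator, which requires no quantile model. Their Condition G-Y2 asks only that $q$ be Lipschitz. Their Theorem 4.2 on asymptotic normality also uses Condition G-Q, which requires a quantile estimator with error $o_P(n^{-1/4})$. The usual rate for a Lipschitz function, $n^{-1/(p+2)}$, meets this requirement only for $p=1$.

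The second line goes beyond first-order bias correction. Birgé and Massart (1995) obtain lower bounds of order $n^{-4s/(4s+p)}$ for integral functionals of a density. Kerkyacharian and Picard (1996) show that, for a univariate density, the cubic functional has the same exponent as the quadratic one. Zhang et al. (2026) develop higher-order estimators for implicitly defined treatment parameters.

The closest problem to ours is the estimation of a constant conditional variance with an $s$-Hölder mean. Robins et al. (2008) and Shen et al. (2020) treat it using close pairs of observations. For $s\le1$ and a design density bounded above and below, Aronow and Lopatto (2026, Theorem 1.3) show that its minimax rate is $n^{-1/2}\vee n^{-4s/(4s+p)}$. They and Dobriban et al. (2026) also study $s>1$.

The variance and the ES are both minimum values of an expected loss, so one might expect the same rate for both. We show that this fails in high dimensions. Our results hold for $s\le1$ under the conditions of Section 2, which include analyticity of the density near the quantile.

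1. We prove a lower bound of order $n^{-7s/(4s+2p)}$, up to logarithmic factors, for $p\ge12s$. The construction uses rapid variation in the shape of the response density to cancel the information in close pairs.
2. We construct an estimator that matches the lower bounds in every dimension, up to logarithmic factors. The minimax exponent therefore has elbows at both $p=4s$ and $p=12s$.
3. For $s=1$, the distributions in the lower bound satisfy Conditions G-X, G-Y1′ and G-Y2 of Li et al. (2026). The bound thus limits every improvement of their results that holds uniformly under those conditions.

Section 2 states the minimax rate. Section 3 presents the estimator, Section 4 presents the lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 The minimax rate for ES regression

We identify functions of $X$ with functions of $\tilde X\in[0,1]^p$, and write $\|\cdot\|$ for the maximum norm. Let $F(y\mid x)$ and $f(y\mid x)$ be the conditional distribution function and density. Fix $0<s\le1$ and $L>1$.

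**Condition M-X.** The density of $\tilde X$ lies between $1/L$ and $L$ on $[0,1]^p$.

**Condition M-Q.** For all $x,x'$, we have $|q(x)|\le L$ and $|q(x)-q(x')|\le L\|x-x'\|^s$.

**Condition M-Y.** For all $x$, we have $E[Y^2\mid X=x]\le L$. Whenever $|y-q(x)|\le1/L$,
$$
f(y\mid x)\ge 1/L,\qquad |\partial_y^k f(y\mid x)|\le L^{k+1}k!\quad(k=0,1,\ldots).
$$

Condition M-Y covers, for example, normal and logistic conditional distributions with bounded locations and with scales bounded above and below. As in Condition G-Y1 of Li et al. (2026), the density need not be smooth in $x$.

Let $\mathcal P(s,L)$ be the class of distributions satisfying (1) and these three conditions. Write $\Lambda=\log n$ and
$$
r_n=\max\left\{n^{-1/2},\ n^{-4s/(4s+p)},\ n^{-7s/(4s+2p)}\right\}. \tag{2}
$$
The three terms are largest for $p\le4s$, $4s\le p\le12s$ and $p\ge12s$, respectively. Throughout, $n$ is sufficiently large. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend neither on $n$ nor on the distribution in the class.

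**Theorem 2.1.** *Let $0<\tau<1$, $0<s\le1$ and $p\ge1$. There is $L_0=L_0(\tau)$ such that the following statements hold for $L\ge L_0$.*

*(i) There are an estimator $\hat\beta$ and a constant $C$ such that*
$$
\sup_{P\in\mathcal P(s,L)}P\big(\|\hat\beta-\beta\|>r_n\Lambda^{C}\big)\to0.
$$

*(ii) For every nonzero $\alpha\in\mathbb R^{p+1}$, with the infimum taken over all estimators,*
$$
\liminf_{n\to\infty}\ \inf_{\hat t}\ \sup_{P\in\mathcal P(s,L)}P\big(|\hat t-\alpha^T\beta|\ge r_n\Lambda^{-21}\big)\ge\frac12.
$$

The two parts follow from Theorems 3.1 and 4.1. For comparison, the usual bias bound for an orthogonal score is the square of the quantile rate $n^{-s/(2s+p)}$. When $p\ge12s$, Theorem 2.1 says that this power can be raised from $2$ to $7/2$, and no further.

The table gives the exponents of $1/n$ for $s=1$.

| $p$ | 2 | 4 | 8 | 12 | 20 | 40 |
|---|---|---|---|---|---|---|
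| Squared quantile rate | 1/2 | 1/3 | 1/5 | 1/7 | 1/11 | 1/21 |
| ES regression, Theorem 2.1 | 1/2 | 1/2 | 1/3 | 1/4 | 7/44 | 1/12 |
| Constant variance | 1/2 | 1/2 | 1/3 | 1/4 | 1/6 | 1/11 |

Both proofs use the criterion of Rockafellar and Uryasev (2000),
$$
\Phi_x(y)=(1-\tau)y+E[(Y-y)_+\mid X=x].
$$
It satisfies $\Phi_x'=F(\cdot\mid x)-\tau$, $\Phi_x''=f(\cdot\mid x)$ near $q(x)$, and $\Phi_x(q(x))=(1-\tau)v(x)$. Thus (1) says that $\Phi_x-(1-\tau)x^T\beta$ has a double zero at $q(x)$. With $w=y-q(x)$,
$$
\Phi_x(y)-(1-\tau)x^T\beta=c(x)w^2+d(x)w^3+O(w^4), \tag{3}
$$
where $c(x)=f(q(x)\mid x)/2$ and $d(x)=\partial_yf(q(x)\mid x)/6$. The corresponding criterion for the variance is exactly quadratic. The cubic term in (3) causes the second elbow.

## 3 An estimator based on close quadruples

### 3.1 Initial statistics

Split the sample into five parts of size $n_0=\lfloor n/5\rfloor$. Let $h_0$ be the largest power of two not exceeding $n^{-1/(2s+p)}$. On each dyadic cube of side $h_0$, let $\hat q$ be the sample $\tau$-th quantile of the responses from the first part, or zero if there are none.

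For $j=0,1$, let $K_j$ vanish outside $[-1/\Lambda,1/\Lambda]$. On that interval, let it be the polynomial of degree at most $\lceil\Lambda\rceil$ such that $\int K_jg=g^{(j)}(0)$ for every polynomial $g$ of that degree or less.

For another observation $(X,Y)$, put $e=Y-\hat q(X)$. For a candidate coefficient $u$, define
$$
B_0=\frac{K_0(e)}2,\qquad B_1=\frac{\tau-1\{e\le0\}}2,\qquad B_2=(1-\tau)\{\hat q(X)-X^Tu\}+e_+,\qquad A=\frac{K_1(e)}6.
$$
Let $t=q(X)-\hat q(X)$. At $u=\beta$, the leading term of the conditional mean of $B_k$ is $c(X)t^k$, and that of $A$ is $d(X)$.

### 3.2 The estimating equation

Take one observation from each of the remaining four parts, and label them by superscripts $(1),\ldots,(4)$. The analogue of a squared difference is
$$
S=B_2^{(1)}B_0^{(2)}-2B_1^{(1)}B_1^{(2)}+B_0^{(1)}B_2^{(2)}.
$$
Even when $t_1=t_2$, the mean of $S$ contains a cubic term. We correct it using, for $i=1,2$,
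$$
T_i=B_2^{(i)}\big(2B_1^{(3)}B_0^{(4)}+B_0^{(3)}B_1^{(4)}\big)-B_1^{(i)}\big(B_2^{(3)}B_0^{(4)}+2B_1^{(3)}B_1^{(4)}\big)+B_0^{(i)}B_2^{(3)}B_1^{(4)}.
$$
This is the polynomial $t_i^3-(t_i-t_3)^2(t_i-t_4)$ with each power $t_j^k$, $k=0,1,2$, replaced by $B_k^{(j)}$. Set
$$
H(u)=S\,B_0^{(3)}B_0^{(4)}+A^{(1)}T_2+A^{(2)}T_1.
$$

Let $h_2\le h_3\le h_4$ be the largest powers of two not exceeding, respectively,
$$
r_n^{1/(2s)}\wedge n^{-1/p},\qquad (r_nn^{s/p})^{1/(2s)}\wedge n^{-1/p},\qquad n^{-1/p}.
$$
Define
$$
\kappa(x_1,\ldots,x_4)=\prod_{j=2}^4h_j^{-p}\,1\{x_j\text{ and }x_1\text{ lie in the same dyadic cube of side }h_j\}.
$$
The estimator $\hat\beta$ solves
$$
U_n(u)=n_0^{-4}\sum\kappa(X^{(1)},\ldots,X^{(4)})\,X^{(1)}H(u)=0, \tag{4}
$$
where the sum is over all quadruples. Each monomial of $H$ contains at most one factor $B_2$, so (4) is a linear system. We set $\hat\beta=0$ if it is singular. The construction uses $s$ but not $L$.

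**Theorem 3.1.** *For $0<s\le1$ and every $L>1$, the estimator defined by (4) satisfies the conclusion of Theorem 2.1(i).*

## 4 A matching lower bound

### 4.1 A four-parameter family

Fix a smooth density $f_0$ supported on a compact interval and positive in its interior. Choose it to have $\tau$-th quantile zero and to equal a constant $2a>0$ on $[-1,1]$. Its criterion equals $\Phi^\circ+ay^2$ on $[-1,1]$, for a constant $\Phi^\circ$.

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. For a polynomial $R$ of degree at most three, define
$$
\mathcal AR=a(\chi R)'',\qquad f_R=f_0+\mathcal A(R-y^2).
$$
There is $\eta>0$ such that $f_0/2\le f_R\le2f_0$ whenever all coefficients of $R-y^2$ are at most $\eta$ in absolute value. In that case $f_R$ is a density.

For smooth compactly supported $g$, we have $\int(t-y)_+g''(t)\,dt=g(y)$. Hence the criterion of $f_R$ equals $\Phi^\circ+aR$ on $[-1/2,1/2]$. In particular, suppose that
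$$
R(y)=\gamma+c(y-q)^2+d(y-q)^3,\qquad |q|\le1/4. \tag{5}
$$
Then $f_R$ has quantile $q$ and ES $(\Phi^\circ+a\gamma)/(1-\tau)$. This density is linear on $[-1/2,1/2]$, so it satisfies Condition M-Y for all $L$ above a constant $L_0(\tau)$.

### 4.2 Two indistinguishable mixtures

**Theorem 4.1.** *Let $0<s\le1$, $L\ge L_0$ and $\rho=r_n\Lambda^{-20}$. Fix $b\in\mathbb R^{p+1}$ with $1/2<x^Tb<1$ on the cube. For large $n$, there are priors $\Pi_0,\Pi_1$ on $\mathcal P(s,L)$ with the following properties.*

*(a) The covariates are uniform, and every conditional density has the form $f_R$.*

*(b) The coefficient equals a fixed vector $\beta^{(j)}$ under $\Pi_j$, and $\beta^{(0)}-\beta^{(1)}=a\rho b/(1-\tau)$.*

*(c) The total variation distance between $\int P^n\,d\Pi_0$ and $\int P^n\,d\Pi_1$ tends to zero.*

The admissible vectors $b$ form a nonempty open set, so we may choose one with $\alpha^Tb\ne0$. The two values of $\alpha^T\beta$ then differ by more than $2r_n\Lambda^{-21}$. Consider the test that selects the value nearer to $\hat t$. By (c), its two error probabilities sum to at least $1-o(1)$. This proves Theorem 2.1(ii).

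The densities $f_R$ are uniformly Lipschitz and are positive in the interior of a common compact support. Taking $s=1$ therefore gives the following consequence.

**Corollary 1.** *Consider model (1) under Conditions G-X, G-Y1′ and G-Y2 of Li et al. (2026), with suitable fixed constants. No estimator of a nonzero contrast of $\beta$ is uniformly root-$n$ consistent if $p\ge5$. No uniform rate has an exponent larger than $\min\{1/2,\,4/(p+4),\,7/(2p+4)\}$.*

We now describe the idea of the construction for $p\ge12s$. Under $\Pi_1$, the quantile has a rapid random oscillation with variance of order $\rho$. It hides the change in $\beta$ from single observations, but leaves a covariance proportional to $\rho w_1w_2$ between the polynomials $R$ at close points. Close-pair estimators detect this covariance.

Under $\Pi_0$, we imitate it by oscillations in $c$ and $d$, which change neither the quantile nor the ES. These can produce covariances proportional to
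$$
V_4=w_1^2w_2^2,\qquad V_5=w_1^2w_2^2(w_1+w_2),\qquad V_6=w_1^3w_2^3.
$$
With $\partial=\partial/\partial w_1+\partial/\partial w_2$, direct calculation gives
$$
\partial^2V_4=2w_1^2+8w_1w_2+2w_2^2,\qquad \partial^3V_5=24w_1^2+72w_1w_2+24w_2^2.
$$
Consequently,
$$
4w_1w_2=2\,\partial^2V_4-\tfrac16\,\partial^3V_5,\qquad 1=\tfrac1{24}\,\partial^4V_4. \tag{6}
$$

We generate these derivatives by integration by parts against a second, coarser random quantile field. The derivatives must act on the close pair without affecting its neighbors. We arrange this over a range of scales, using the fact that the averaged density of an unpaired observation is only quadratic in its coarse quantile.

## 5 Conclusions and discussions

For $s\le1$ and densities analytic near the quantile, ES regression has the same minimax exponent as constant variance estimation exactly when $p\le12s$. Beyond that dimension, the unknown shape of the density near the quantile has a polynomial cost. For a Lipschitz quantile, a nearly parametric rate is possible with up to four covariates, although the usual quantile rate meets the $n^{-1/4}$ requirement with only one.

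The results have several limits. They concern uniform performance and do not determine the logarithmic factors. The least favorable densities vary rapidly with $x$, so smoothness of the whole conditional distribution in $x$ might improve the third rate. We have not determined the exponent for $s>1$, or for densities with finitely many derivatives, although the lower bound applies to the latter. The estimator is designed to establish the rate, and we have not studied its finite-sample performance.

## Appendix A. Proof of Theorem 3.1

Put $\epsilon=n^{-s/(2s+p)}\Lambda$ and $\nu=p/s$.

**Step 1: The initial quantile.** By Chernoff's inequality, with probability tending to one, every cube of side $h_0$ contains at least a constant multiple of $nh_0^p\asymp\Lambda^2\epsilon^{-2}$ observations from the first part.

Let $x_0$ be the center of such a cube. On the cube, $|q-q(x_0)|\lesssim\epsilon/\Lambda$, and hence
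$$
F(q(x_0)+\epsilon/2\mid x)\ge\tau+\frac{\epsilon}{4L},\qquad F(q(x_0)-\epsilon/2\mid x)\le\tau-\frac{\epsilon}{4L}.
$$
Hoeffding's inequality bounds the probability of $|\hat q-q(x_0)|>\epsilon/2$ by $2e^{-c'\Lambda^2}$ for some $c'>0$. A union bound gives $\|\hat q-q\|_\infty\le\epsilon$ with probability tending to one uniformly. We condition on a first part for which this holds.

**Step 2: The bias.** Expand $K_j$ in orthonormal Legendre polynomials. Markov's inequality for polynomial derivatives gives $|K_j|\lesssim\Lambda^6$.

On the support of $K_j$, the function $f(\hat q(x)+\cdot\mid x)$ differs from its Taylor polynomial of degree $\lceil\Lambda\rceil$ by at most $L(L/\Lambda)^{\lceil\Lambda\rceil+1}$. Therefore
$$
E[K_j(e)\mid X=x]=\partial_y^jf(\hat q(x)\mid x)+O(n^{-1}).
$$
Since $n^{-1}\le\epsilon^2$, Taylor expansion at $q(x)$ gives the following conditional means at $u=\beta$:
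$$
\begin{aligned}
EB_2&=ct^2-dt^3+O(\epsilon^4),&\qquad EB_1&=ct-\tfrac32dt^2+O(\epsilon^3),\\
EB_0&=c-3dt+O(\epsilon^2),& EA&=d+O(\epsilon).
\end{aligned}\tag{A.1}
$$

Condition on the four covariates, and write $c_i,d_i,t_i$ for the values at $X^{(i)}$. Independence and (A.1) give
$$
ES=c_1c_2(t_1-t_2)^2+(c_1d_2-c_2d_1)(t_1-t_2)^3-d_1c_2t_2^3-d_2c_1t_1^3+O(\epsilon^4),
$$
$$
ET_i=c_ic_3c_4\{t_i^3-(t_i-t_3)^2(t_i-t_4)\}+O(\epsilon^4).
$$
The pure cubes cancel in $H(\beta)$, leaving
$$
|EH(\beta)|\lesssim(t_1-t_2)^2+\max_{i=1,2}(t_i-t_3)^2|t_i-t_4|+\epsilon^4.
$$

Where $\kappa\ne0$, the function $\hat q$ has the same value at all four points. Thus $t_i-t_j=q(X^{(i)})-q(X^{(j)})$. Since $\kappa$ integrates to one under Lebesgue measure,
$$
\|EU_n(\beta)\|\lesssim h_2^{2s}+h_3^{2s}h_4^s+\epsilon^4\lesssim r_n.
$$

**Step 3: The variance.** Condition M-Y and the bound on $q$ imply that $x^T\beta$ is bounded. Hence $B_2$ has a bounded conditional second moment at $u=\beta$. Each monomial of $H$ is a product of conditionally independent factors. The conditional second moments of $H(\beta)$ and of $\nabla H$ are therefore $O(\Lambda^{C'})$ for some $C'$.

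For nonempty $I\subset\{1,2,3,4\}$, let $\kappa_I$ be the marginal density of $\kappa$ on the coordinates in $I$. Under $\kappa_I$, the first coordinate is uniform. Given that coordinate, each later coordinate $j$ is independently uniform on a cube of side $h_j$, because the partitions are nested. Thus
$$
\int\kappa_I^2=\prod_{j\in I\setminus\{\min I\}}h_j^{-p}.
$$

Two summands of (4) are independent if they share no observation. The fraction of pairs of summands that share exactly the observations in $I$ is at most $n_0^{-|I|}$. By conditional Cauchy–Schwarz and Condition M-X, their covariance is $O(\Lambda^{C'}\int\kappa_I^2)$.

Since $nh_j^p\le1$ and $nh_4^p\asymp1$, every entry of $U_n(\beta)$ and of $\nabla U_n$ has variance of order at most $\Lambda^{C'}/(n^3h_2^ph_3^p)$. By (2),
$$
n^3h_2^ph_3^p\asymp\min\{n,\ n^2r_n^{\nu/2},\ n^{7/2}r_n^{\nu}\}\ge r_n^{-2}.
$$
These variances are therefore $O(\Lambda^{C'}r_n^2)$.

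**Step 4: Solving the equation.** Write $U_n(u)=U_n(\beta)-\hat J(u-\beta)$. Every monomial of $\nabla T_i$ contains a factor $B_1$, so its conditional mean is $O(\epsilon)$. Also, $\|X^{(1)}-X^{(2)}\|\le h_2$ where $\kappa\ne0$. Hence
$$
E\hat J=(1-\tau)E\big[\kappa\,(c_1+c_2)c_3c_4\,X^{(1)}X^{(1)T}\big]+o(1).
$$
The leading matrix is bounded below by a positive multiple of $\int xx^T\,d\tilde x$, which is positive definite.

By Step 3, $\hat J^{-1}$ exists and is bounded with probability tending to one. Since $\hat\beta-\beta=\hat J^{-1}U_n(\beta)$, Chebyshev's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

The covariates are uniform throughout. We specify each prior by a random field of polynomials $R_x$, with $f(\cdot\mid x)=f_{R_x}$.

Two devices below also appear in Aronow and Lopatto (2026): weights with a prescribed sum of squares, and comparison of mixtures over connected components of the design. Section B.1 follows the standard argument for quadratic functionals. The pairing of fine and coarse scales in Section B.2 resembles the truncation used to estimate cubic terms by Kerkyacharian and Picard (1996) and Robins et al. (2008).

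### B.1 The fine field and the case $p<12s$

Define $h$ by $h^{2s}=r_n\Lambda^{-2}$. Choose a smooth $\psi$, supported in $(-1,1)^p$, with $\sum_{z\in\mathbb Z^p}\psi(\cdot-z)^2=1$. Put
$$
\psi_z(x)=(x^Tb)^{1/2}\psi(\tilde x/h-z),\qquad \Delta(x)=\rho^{1/2}\sum_z\xi_z\psi_z(x).
$$
Here the $\xi_z$ are independent and take the values $0,\sqrt2,-\sqrt2$ with probabilities $1/2,1/4,1/4$. Then $E\Delta(x)^2=\rho x^Tb$. Moreover, $\|\Delta\|_\infty\lesssim\rho^{1/2}$, and the Hölder seminorm of $\Delta$ is $O(\rho^{1/2}h^{-s})=o(1)$.

If $p\le4s$, take $R_x=y^2$ under $\Pi_0$ and $R_x=y^2-\rho x^Tb$ under $\Pi_1$. The one-observation chi-square divergence is $O(\rho^2)=o(1/n)$, which proves the theorem.

If $4s<p<12s$, keep $\Pi_0$ and take $R_x=(y-\Delta(x))^2-\rho x^Tb$ under $\Pi_1$. Parts (a) and (b) follow from (5).

For (c), let $g_\xi=f_{R_x}/f_0-1$. This function is $O(\rho^{1/2})$ and has mean zero over $\xi$. For an independent copy $\xi'$, the chi-square divergence of the mixtures satisfies
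$$
1+\mathrm{Div}=E\big(1+\langle g_\xi,g_{\xi'}\rangle\big)^n\le E\exp\big(n\langle g_\xi,g_{\xi'}\rangle\big),
$$
where the inner product is taken under the null distribution.

Split the exponent over the $O(h^{-p})$ cells $h(z+[0,1]^p)$. Each term has mean zero and is $O(n\rho h^p)$. Terms with the same value of $z$ modulo two are independent. Hölder's inequality over the $2^p$ classes and Hoeffding's lemma bound the last expectation by $\exp(Cn^2\rho^2h^p)$. This tends to one, because $n^2r_n^{2+p/(2s)}=1$.

### B.2 The coarse field

From now on, $\nu=p/s\ge12$. In this case,
$$
n^{7/2}r_n^{2+\nu}=1,\qquad n^{-1/4}\le r_n\le n^{-3/\nu}. \tag{B.1}
$$
Let $\ell=n^{-1/p}/200$, and let $M\ge0$ be the largest integer with $4^{-3sM}n^{-3/\nu}\ge r_n$. Put $\ell_k=2^{k-3M}\ell$ for $0\le k\le3M$. Then
$$
M\lesssim\Lambda,\qquad \ell_M^{3s}=\ell_0^{2s}\ell^s\asymp r_n,\qquad h/\ell_0\to0. \tag{B.2}
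$$

Choose a smooth $\varphi$, supported in $(-2,2)^p$ and equal to one on $[-1,1]^p$. With independent $\theta_{k,z}$ uniform on $[-1,1]$, define
$$
q_*(x)=\Lambda^{-2}\sum_{k=0}^{3M}\ell_k^s\sum_z\theta_{k,z}\,\varphi(\tilde x/\ell_k-z).
$$
Each level has Hölder norm $O(\Lambda^{-2})$, so $q_*$ has Hölder norm $o(1)$.

Let $\mathcal F_1$ be the family of the functions $\psi_z$. Let $\mathcal F_2$ consist of the functions $\psi_z^2$ and of the functions $2\psi_z\psi_{z'}$ for unordered pairs $z\ne z'$. We omit members that vanish on the whole cube, and let $\mathcal F$ be the disjoint union of the two families. Each member is bounded and has support of diameter at most $2h$. Only a bounded number of them are nonzero at any point.

Fix $\phi\in\mathcal F$. For each $k$, choose $z(k)$ so that the support of $\phi$ lies in $\ell_k(z(k)+[-1,1]^p)$. This is possible because $h/\ell_0\to0$. The function $\varphi_k=\varphi(\cdot/\ell_k-z(k))$ equals one on that support. It vanishes at distance greater than $3\ell_k$ from any point of the support.

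Define the commuting operators
$$
D_k=-\Lambda^2\ell_k^{-s}\,\frac{\partial}{\partial\theta_{k,z(k)}},
$$
suppressing their dependence on $\phi$. On functions of $q_*(x_1),\ldots,q_*(x_N)$, they act as
$$
D_k=\sum_{i=1}^N\varphi_k(x_i)\,\partial_i,\qquad \partial_i=-\frac{\partial}{\partial q_*(x_i)}. \tag{B.3}
$$

**Lemma B.1.** *For every polynomial $\mathcal D$ in $D_0,\ldots,D_{3M}$ of degree at most four, there is a function $\mathcal D^*$ of the variables $\theta_{k,z(k)}$ such that*
$$
E[\mathcal D^*\,G]=E[\mathcal DG]
$$
*for every polynomial $G$ in $\theta$ of degree at most $3\Lambda$ in each variable. The map $\mathcal D\mapsto\mathcal D^*$ is linear, and*
$$
|(D_{k_1}\cdots D_{k_r})^*|\lesssim\prod_{j=1}^r\Lambda^6\ell_{k_j}^{-s}.
$$

*Proof.* Let $\mathcal L_j$ be the Legendre polynomials orthonormal for the uniform distribution on $[-1,1]$. For $1\le r\le4$, put
$$
\omega_r=\sum_{j\le3\Lambda}E[\mathcal L_j^{(r)}]\,\mathcal L_j.
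$$
Then $E[\omega_rg]=E[g^{(r)}]$ for every polynomial $g$ of degree at most $3\Lambda$.

We have $|\mathcal L_j|\le\sqrt{2j+1}$, and Markov's inequality gives $|\mathcal L_j^{(r)}|\le j^{2r}\sqrt{2j+1}$. Hence $|\omega_r|\lesssim\Lambda^{2r+2}\le\Lambda^{4r}$. For a monomial operator, multiply these weights over its distinct variables and include the factors $-\Lambda^2\ell_k^{-s}$. Independence gives the identity, and we extend by linearity. ∎

We need a third derivative that is nearly as localized as $D_0^3$ but has a smaller weight. With $k'=3M-2k$, define
$$
\mathcal T=D_0^3+\sum_{k=0}^{M-1}\big\{(D_{k'}-D_k)^3-(D_{k'}-D_{k+1})^3\big\}. \tag{B.4}
$$
The pure cubes telescope, so
$$
\mathcal T=D_M^3+3\sum_{k=0}^{M-1}\big\{D_{k'}(D_k^2-D_{k+1}^2)-D_{k'}^2(D_k-D_{k+1})\big\}.
$$
In every monomial on the right, the three indices sum to at least $3M$. Lemma B.1 and (B.2) therefore give
$$
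\rho|\mathcal T^*|\lesssim\rho\Lambda^{19}\ell_M^{-3s}\to0. \tag{B.5}
$$
Since $\ell_0^{2s}\gtrsim r_n$, we also have $\rho|(D_0^2)^*|\to0$ and $\rho^2|(D_0^4)^*|\to0$. All three limits are uniform in $\phi$ and $\theta$.

### B.3 The two priors

Define
$$
(\lambda_\phi,\mu_\phi)=
\begin{cases}
\big(2\rho(D_0^2)^*,\ -\rho\,\mathcal T^*/6\big),&\phi\in\mathcal F_1,\\[2pt]
\big(\rho^2(D_0^4)^*/24,\ 0\big),&\phi\in\mathcal F_2,
\end{cases}
\qquad
\Sigma_\phi=\begin{pmatrix}\sigma^2+\lambda_\phi&\mu_\phi\\ \mu_\phi&\sigma^2\end{pmatrix},
$$
where $\sigma>0$ is a small constant. For large $n$, the eigenvalues of $\Sigma_\phi$ lie in $[\sigma^2/2,2\sigma^2]$.

Let $\varepsilon_\phi=(\varepsilon_{\phi2},\varepsilon_{\phi3})^T$ be uniform on $\{-1,1\}^2$. Take all the variables $\varepsilon_\phi$, $\xi_z$ and $\theta_{k,z}$ to be independent, and put $\zeta_\phi=\Sigma_\phi^{1/2}\varepsilon_\phi$.

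Let $E_\phi$ be the event that $\xi_z=0$ for every $z$ with $\psi_z\phi\not\equiv0$. Its probability is at least $2^{-3^p}$. Put $I_\phi=1_{E_\phi}/P(E_\phi)^{1/2}$.

With $w=y-q_*(x)$, the priors are
$$
\begin{aligned}
\Pi_0:\quad R_x(y)&=w^2+\sum_{\phi\in\mathcal F}\phi(x)\big(\zeta_{\phi2}w^2+\zeta_{\phi3}w^3\big),\\
\Pi_1:\quad R_x(y)&=(w-\Delta(x))^2-\rho x^Tb+\sigma\sum_{\phi\in\mathcal F}\phi(x)I_\phi\big(\varepsilon_{\phi2}w^2+\varepsilon_{\phi3}w^3\big).
\end{aligned}
$$
For sufficiently small $\sigma$ and large $n$, all coefficients of $R_x-y^2$ are at most $\eta$ in absolute value.

Under $\Pi_0$, the polynomial has the form (5) with $q=q_*$ and $\gamma=0$. Under $\Pi_1$, the last sum vanishes wherever $\Delta(x)\ne0$. The polynomial thus has the form (5) with $q=q_*+\Delta$ and $\gamma=-\rho x^Tb$. Both priors are supported on $\mathcal P(s,L)$, and parts (a) and (b) follow.

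Now condition on $\theta$. Under both priors, $R_x$ has mean $w^2$. Groups of points separated from one another by more than $4h$ have independent polynomials.

Let $\Gamma_j$ be the conditional covariance of $R_{x_1}(y_1)$ and $R_{x_2}(y_2)$ under $\Pi_j$. Write $w_i=y_i-q_*(x_i)$ and $\phi_{12}=\phi(x_1)\phi(x_2)$. The variables $\xi_z$, $\xi_z^2-1$ and $\xi_z\xi_{z'}$ form an orthonormal system. Therefore
$$
\begin{aligned}
\Gamma_0&=\sum_{\mathcal F}\phi_{12}\big\{\sigma^2(V_4+V_6)+\lambda_\phi V_4+\mu_\phi V_5\big\},\\
\Gamma_1&=\sum_{\mathcal F}\phi_{12}\,\sigma^2(V_4+V_6)+4\rho\sum_{\mathcal F_1}\phi_{12}\,w_1w_2+\rho^2\sum_{\mathcal F_2}\phi_{12}.
\end{aligned}\tag{B.6}
$$

### B.4 Comparison of the mixtures

**Step 1: Clusters of covariates.** Join two sample covariates if their distance is at most $4\ell$, and call the connected components *clusters*. Call a pair *close* if its distance is at most $4h$.

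The polynomial $R_x$ involves $\theta_{k,z}$ only when $\|\tilde x-\ell_kz\|<2\ell_k$. Distinct clusters therefore involve disjoint sets of the independent variables $\theta,\xi,\varepsilon$. Given the covariates, the responses in distinct clusters are independent under both mixtures.

Put $N_0=\lfloor\Lambda\rfloor$. By counting spanning trees, the probability that some cluster has at least $N_0$ points is at most
$$
\binom n{N_0}N_0^{N_0-2}(8\ell)^{p(N_0-1)}\le ne^{N_0}25^{-(N_0-1)}\to0.
$$
Every smaller cluster has diameter at most $4\ell\Lambda$. The expected number of two distinct close pairs within that distance, allowing a shared point, is of order at most
$$
n^3h^{2p}+n^4h^{2p}(\ell\Lambda)^p\lesssim n^3r_n^\nu\Lambda^{p-2\nu}=r_n^{-2}n^{-1/2}\Lambda^{p-2\nu}\to0.
$$
Here we used (B.1) and $\nu\ge p$.

Let $\mathcal E$ be the event that every cluster has at most $\Lambda$ points and at most one close pair. We have shown that $P(\mathcal E)\to1$. Fix a design in $\mathcal E$.

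**Step 2: An exact formula.** Consider a cluster $x_1,\ldots,x_N$. Let $m_j(y_1,\ldots,y_N)$ be its mixture density under $\Pi_j$.

Let $\bar f_i$ be the density $f_R(y_i)$ for $R(y)=(y-q_*(x_i))^2$. Since $R\mapsto f_R$ is affine, $\bar f_i$ is the density of the $i$-th response given $\theta$ under either prior. For fixed $y_i$, it is a polynomial of degree at most two in $q_*(x_i)$.

If the cluster has no close pair, then $m_0=m_1=E\prod_i\bar f_i$. Otherwise, label the close pair $x_1,x_2$ and put $G=\prod_{i\ge3}\bar f_i$. A tilde over a polynomial will denote the application of $\mathcal A$ in both $y_1$ and $y_2$. Then
$$
m_j=E\big[(\bar f_1\bar f_2+\tilde\Gamma_j)\,G\big].
$$

Put $\partial=\partial_1+\partial_2$. This operator commutes with $\mathcal A$, does not act on $G$, and agrees with the operator in (6). The functions $\tilde V_4G$ and $\tilde V_5G$ are polynomials in $\theta$ of degree at most $3N\le3\Lambda$. Combining (6), (B.6) and Lemma B.1 gives
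$$
\begin{aligned}
m_0-m_1={}&\rho\sum_{\mathcal F_1}\phi_{12}\,E\Big[2(D_0^2-\partial^2)(\tilde V_4G)-\tfrac16(\mathcal T-\partial^3)(\tilde V_5G)\Big]\\
&+\frac{\rho^2}{24}\sum_{\mathcal F_2}\phi_{12}\,E\Big[(D_0^4-\partial^4)(\tilde V_4G)\Big].
\end{aligned}\tag{B.7}
$$
Only a bounded number of terms have $\phi_{12}\ne0$. For each of them, $\varphi_k(x_1)=\varphi_k(x_2)=1$ at every level $k$.

**Step 3: Most close pairs carry no information.** Call a cluster with a close pair *exceptional* if at least one of the following holds.

- Some $i\ge3$ satisfies $\|x_i-x_1\|\le3\ell_0$.
- Some $k<M$ and distinct $i,j\ge3$ satisfy $\|x_i-x_1\|\le3\ell_{k+1}$ and $\|x_j-x_1\|\le3\ell_{k'}$.

Suppose that the cluster is not exceptional, and fix $\phi$ with $\phi_{12}\ne0$. Then $D_0=\partial$ by (B.3). We claim that each bracket in (B.4) annihilates $\tilde V_5G$.

If no point $x_i$ with $i\ge3$ lies within $3\ell_{k+1}$ of $x_1$, then $D_k=D_{k+1}$ and the bracket is zero.

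Otherwise there is such a point $x_i$, and it is the only point outside the pair within $3\ell_{k'}$ of $x_1$. By (B.3), both $D_{k'}-D_k$ and $D_{k'}-D_{k+1}$ are then multiples of $\partial_i$. Their cubes annihilate $\tilde V_5G$, because $\bar f_i$ is quadratic in $q_*(x_i)$. This proves the claim.

It follows that $\mathcal T(\tilde V_5G)=\partial^3(\tilde V_5G)$. Every term of (B.7) vanishes, so $m_0=m_1$.

**Step 4: Exceptional clusters.** The derivatives of $\bar f_i$ with respect to $q_*(x_i)$ are bounded by a constant times $\bar f_i$. The functions $\tilde V_4,\tilde V_5$ and their derivatives are bounded by a constant times $f_0(y_1)f_0(y_2)$.

By (B.3), a product of $r$ operators $D_k$ expands into at most $N^r$ terms with bounded coefficients. Since $N\le\Lambda$ and $M\lesssim\Lambda$, formula (B.7) yields
$$
|m_0-m_1|\lesssim\rho\Lambda^4f_0(y_1)f_0(y_2)\,EG.
$$
On the other hand, $f_R\ge f_0/2$ implies $m_1\ge f_0(y_1)f_0(y_2)\,EG/4$. The squared Hellinger distance on an exceptional cluster is therefore at most
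$$
\int\frac{(m_0-m_1)^2}{m_1}\lesssim\rho^2\Lambda^8.
$$

Let $Z$ be the number of exceptional clusters on $\mathcal E$, and put $Z=0$ outside $\mathcal E$. We count the triples and quadruples in Step 3. Using $\ell_{k+1}\ell_{k'}=2^{1-k}\ell_0\ell$ and $n\ell^p\le1$, we obtain
$$
EZ\lesssim n^3h^p\ell_0^p+n^4h^p\sum_{k<M}(\ell_{k+1}\ell_{k'})^p\lesssim n^3h^p\ell_0^p\lesssim n^{7/2}r_n^\nu=r_n^{-2}.
$$
The last two relations follow from (B.2) and (B.1).

Squared Hellinger distance is subadditive over independent clusters, and Hellinger distance bounds total variation. The design has the same distribution under both priors. Averaging over it and applying Jensen's inequality gives
$$
\mathrm{TV}\Big(\int P^nd\Pi_0,\int P^nd\Pi_1\Big)\le P(\mathcal E^c)+C\big(\rho^2\Lambda^8EZ\big)^{1/2}=o(1)+O(\Lambda^{-16}).
$$
This proves (c). ∎
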